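# Sharp Thresholds for the Asymptotic Coverage of Two Entropy Confidence Intervals on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The normal laws behind the Miller–Madow and jackknife confidence intervals for entropy fail near the uniform distribution. This paper determines when the intervals keep their level nonetheless. We consider all distributions on $K_n$ letters whose expected counts are at least $t_n$, where $t_n^3/K_n\to\infty$ and $t_n\le n/(2K_n)$. At the 95% level, either interval is asymptotically valid, uniformly over this class, if and only if $K_n\ge14$ eventually and $\limsup K_n^3/n^2\le72$. The thresholds for every other level are also given.

**Keywords:** entropy; Miller–Madow estimator; jackknife estimator; honest confidence interval; noncentral chi distribution

**MSC:** Primary 62F25; 62E20; 60E15

## 1. Introduction

Consider a distribution $\mathbf p$ that gives positive probabilities $p_1,\dots,p_K$ to the letters $\ell_1,\dots,\ell_K$, where $2\le K<\infty$. Its entropy [1] and the associated variance are

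$$H=-\sum_k p_k\ln p_k\quad\text{and}\quad\sigma^2=\sum_kp_k\ln^2p_k-H^2. \tag{1}$$

The variance vanishes exactly when $\mathbf p$ is uniform.

The plug-in estimator of $H$ has a normal limit when $\sigma>0$ and a chi-squared limit when $\sigma=0$ [2]. The normal law was extended to growing and to infinite alphabets in [3,4]. Chen, Grabchak, Stewart, Zhang and Zhang [5] proved it, under tail conditions, for the Miller–Madow estimator and for the jackknife estimator of [6]. They also studied the resulting confidence intervals by simulation. More recently, [7] gave an efficient estimator for tails $p_k=o(k^{-2})$, and [8] gave Berry–Esseen bounds for the plug-in and its two corrections.

The theorems of [5] exclude the uniform distribution, and their convergence is not uniform near it. The behavior of the unstudentized plug-in in that region is classical (see [9,10]). A similar degeneracy is known to distort the size of Vuong's model selection test [11]. To our knowledge, however, it has not been asked whether the bias-corrected entropy intervals actually lose their level there.

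We first fix notation. Let $X_1,\dots,X_n$ be an *iid* sample from $\mathbf p$, let $Y_k$ be the count of $\ell_k$, and let $\hat p_k=Y_k/n$. With $0\ln0=0\ln^20=0$, set

$$\hat H=-\sum_k\hat p_k\ln\hat p_k\quad\text{and}\quad\hat\sigma^2=\sum_k\hat p_k\ln^2\hat p_k-\hat H^2. \tag{2}$$

Let $\hat m$ be the number of distinct letters observed, and let $\hat H^{(i)}$ be the plug-in computed without $X_i$. The Miller–Madow estimator, the jackknife estimator, and their average are

$$\hat H_{MM}=\hat H+\frac{\hat m-1}{2n},\qquad \hat H_{JK}=n\hat H-\frac{n-1}{n}\sum_{i=1}^n\hat H^{(i)},\qquad \hat H_{AV}=\frac{\hat H_{MM}+\hat H_{JK}}2. \tag{3}$$

We write $\hat H_*$ for any of the three. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The intervals of interest are

$$I_*=\left[\hat H_*-z\frac{\hat\sigma}{\sqrt n},\ \hat H_*+z\frac{\hat\sigma}{\sqrt n}\right]. \tag{4}$$

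In the terminology of [12], an interval $I$ is *honest* over classes of distributions $\mathscr P_n$ if

$$\liminf_{n\to\infty}\ \inf_{\mathbf p\in\mathscr P_n}P(H\in I)\ge1-\alpha. \tag{5}$$

We give a necessary and sufficient condition for the honesty of $I_*$ over classes that contain the uniform distribution and in which every letter is well sampled (Condition 2). For $I_{MM}$ and $I_{JK}$, the alphabet must have at least $2+(1+z^2)^2/2$ letters and, asymptotically, at most a specified multiple of $n^{2/3}$. The lower threshold comes from a sharp inequality for the noncentral chi distribution, which we believe to be new.

Section 2 states the results, and Section 3 evaluates them at the usual levels. Section 4 discusses their scope. All proofs are in Section 5.

## 2. Main Results

From now on, $\mathbf p$ and $K$ may depend on $n$. We put

$$d=K-1,\qquad\lambda=n\sigma^2,\qquad s=\sqrt{d+\lambda}.$$

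**Condition 1.** *The smallest expected count, $t=\min_knp_k$, satisfies $t^3/K\to\infty$.*

Let $R=R_{d,\lambda}$ be the length of a $d$-dimensional normal vector with identity covariance and a mean of length $\sqrt\lambda$. Define

$$T_{d,\lambda}=\frac{d+\lambda-R^2}{2R}. \tag{6}$$

This variable takes the place of the standard normal, with no assumption on $\sigma$.

**Theorem 1.** *Let $e_{MM}=-1$, $e_{JK}=1$, $e_{AV}=0$, and $\delta=K^2/(12ns)$. If Condition 1 holds, then, for all real $x_1<x_2$,*

$$P\left(x_1\hat\sigma\le\sqrt n(\hat H_*-H)\le x_2\hat\sigma\right)-P\left(x_1\le T_{d,\lambda}+e_*\delta\le x_2\right)\to0.$$

The shift $\delta$ comes from the second term in the bias expansion of [13]. The Miller–Madow correction leaves this term in place, and the jackknife reverses its sign.

### 2.1. Results for the Limiting Coverage

When the shift is negligible, the coverage of $I_*$ is approximated by

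$$C_d(\lambda)=P(|T_{d,\lambda}|\le z)=P\left(\left|R-\sqrt{\lambda+d+z^2}\right|\le z\right). \tag{7}$$

Set

$$K_\alpha=2+\tfrac12(1+z^2)^2. \tag{8}$$

**Theorem 2.** *Let $\alpha\in(0,1)$, let $K\ge2$ be an integer, and let $d=K-1$.*

1. *If $K\ge K_\alpha$, then $C_d$ decreases strictly on $[0,\infty)$ to the limit $1-\alpha$.*
2. *If $K<K_\alpha$, then $C_d(\lambda)<1-\alpha$ for all large $\lambda$.*
3. *In either case, $P(T_{d,\lambda}>z)>\alpha/2$ for all large $\lambda$.*

By the third part, one tail exceeds its share of $\alpha$ for every alphabet size. Thus, the first part cannot be proved by bounding each tail by $\alpha/2$, as in a Gaussian concentration argument.

When $s\to\infty$, $d/(2s^2)\to v$, and $K^3/n^2\to\gamma$, we will see that the coverage of $I_{MM}$ and $I_{JK}$ tends to

$$\Gamma(\gamma,v)=P\left(\left|\sqrt{1-v}\,Z+\sqrt{\gamma v/72}\right|\le z\right), \tag{9}$$

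where $Z$ is standard normal. Let $\gamma_\alpha$ be the largest $\gamma\ge0$ such that $\Gamma(\gamma,v)\ge1-\alpha$ for all $v\in[0,1/2]$.

**Lemma 1.** *We have $0<\gamma_\alpha\le72$. If $z\ge\sqrt3$, then $\gamma_\alpha=72$.*

The normal inequality behind the second statement is known. It is used in [14] for intervals centered at biased estimators. We include its short proof.

### 2.2. Results for the Confidence Intervals

**Condition 2.** *The class $\mathscr P_n$ consists of all distributions on $K_n\ge2$ letters with $np_k\ge t_n$ for every $k$, where*

1. *$t_n^3/K_n\to\infty$, and*
2. *$t_n\le n/(2K_n)$.*

The second requirement makes $\mathscr P_n$ contain every distribution with all $p_k\ge1/(2K_n)$. The following is our main result.

**Theorem 3.** *Assume Condition 2. Each of $I_{MM}$ and $I_{JK}$ is honest over $\mathscr P_n$ if and only if*

$$\liminf_{n\to\infty}K_n\ge K_\alpha\quad\text{and}\quad\limsup_{n\to\infty}\frac{K_n^3}{n^2}\le\gamma_\alpha. \tag{10}$$

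*The interval $I_{AV}$ is honest over $\mathscr P_n$ if and only if the first of these inequalities holds.*

**Example 1.** *Fix $K$, and let $t_n\to\infty$ arbitrarily slowly. All three 95% intervals are honest when $K\ge14$, and none is honest when $K\le13$.*

**Example 2.** *Let $K_n\to\infty$ with $K_n=o(n^{3/4})$, and let $t_n=n/(2K_n)$. Then Condition 2 holds, and $I_{AV}$ is honest at every level. At the 95% level, $I_{MM}$ and $I_{JK}$ are honest exactly when $K_n\le(72^{1/3}+o(1))n^{2/3}$.*

Some lower bound on the expected counts is needed.

**Example 3.** *Fix $K\ge3$, let $p_K=1/(n\sqrt{\ln n})$, and let the other letters be equally likely. With probability tending to one, $\ell_K$ is not observed. By Lemmas 2 and 3 below, both endpoints of $I_*$ are then $\ln(K-1)+\mathcal O_p(1/n)$. Since $H-\ln(K-1)\sim\sqrt{\ln n}/n$, the coverage tends to zero.*

The failure on small alphabets can be repaired by a change of order $1/n$.

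**Proposition 1.** *Assume Condition 2. For $I_{MM}$ and $I_{JK}$, assume also that $K_n=o(n^{2/3})$. If the left endpoint of $I_*$ is lowered by $(1+z^2)/(2n)$, then the resulting interval is honest over $\mathscr P_n$.*

Without bias correction, only finitely many alphabet sizes can give honesty.

**Proposition 2.** *Assume Condition 2, and suppose that $\hat H\pm z\hat\sigma/\sqrt n$ is honest over $\mathscr P_n$. Then $K_n$ is bounded, and every value $K$ that it takes infinitely often satisfies*

$$(K-2-z^2)^2\le2(K-2)\quad\text{and}\quad P(\chi^2_{K-1}\le4z^2)\ge1-\alpha.$$

## 3. Numerical Values

The numbers in this section are evaluations of the limiting formulas, not simulation results. The thresholds in Theorem 3 are as follows.

| Level | Smallest integer $K\ge K_\alpha$ | $\gamma_\alpha$ |
|---|---|---|
| 90% | 9 | at most 72 |
| 95% | 14 | 72 |
| 99% | 32 | 72 |

Consider the 95% level. Proposition 2 rules out the plug-in interval unless $4\le K\le8$. Hence, for $9\le K\le13$, none of the four intervals is honest.

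At the uniform distribution, the limiting coverage of $I_*$ is about 0.81, 0.90, and 0.93 for $K=2$, $3$, and $4$. For $K=13$, it is about 0.98. The failure in that case occurs at large $\lambda$, where $C_{12}(\lambda)\approx0.95-0.04/\lambda$. Similarly, at the upper threshold the coverage at the uniform distribution is still $\Gamma(72,1/2)\approx0.96$. Neither threshold can therefore be found by examining the uniform distribution alone.

## 4. Discussion

Both thresholds describe the same competition. Near the uniform distribution, $\hat\sigma$ overstates the spread of the estimator. For large $\lambda$, this reduces the variance of the limiting statistic by an amount of order $K/\lambda$, which raises the coverage. On small alphabets, the gain is outweighed by the dependence between $\hat H_*$ and $\hat\sigma$. On large alphabets, it is outweighed by the remaining bias. Averaging the two estimators cancels the leading part of that bias, which removes the upper threshold within the range of Condition 2.

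Our results are asymptotic and give no rate of convergence. Just outside the thresholds, the loss of coverage may be small. We have not shown that the conditions of Proposition 2 are sufficient. Finally, Example 3 shows that the intervals are not honest over classes that allow arbitrary rare letters. In particular, the pointwise results of [5] cannot hold uniformly over all the distributions to which they apply.

## 5. Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line. Let $t_k=np_k$ and $x_k=(Y_k-t_k)/t_k$. Under Condition 1, we have $t\to\infty$, $K\le n/t$, and $s^2\ge K/2$. Consequently,

$$\sum_kt_k^{-3/2}\le Kt^{-3/2}=o(s).$$

We also use the binomial moment bound $\mathrm E|x_k|^j\le Ct_k^{-j/2}$, valid for $1\le j\le6$ and $t_k\ge1$.

Define vectors in $\mathbb R^K$ by

$$\theta_k=\sqrt{t_k}\,(\ln p_k+H),\qquad U_{i,k}=\frac{1[X_i=\ell_k]-p_k}{\sqrt{t_k}},\qquad S_j=\theta+\sum_{i\le j}U_i.$$

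They lie in the $d$-dimensional space $\mathscr V$ orthogonal to $(\sqrt{p_k})_k$. We have $|\theta|^2=\lambda$ and $|U_i|^2\le1/t$. On $\mathscr V$, the vector $U_i$ has mean zero and covariance $1/n$ times the identity. Put $R_n=|S_n|$.

**Lemma 2.** *Under Condition 1,*

$$n(\hat H-H)=\frac{\lambda-R_n^2}2-\frac{K^2}{12n}+o_p(s),$$

$$n(\hat H_*-H)=\frac{s^2-R_n^2}2+e_*\frac{K^2}{12n}+o_p(s),\qquad\sqrt n\,\hat\sigma=R_n+o_p(s).$$

**Proof.** Let $\tau$ equal $t_k$ when $X_1=\ell_k$. Then $\sum_k1/t_k-K^2/n=n\operatorname{Var}(1/\tau)$. Since $\tau\ge t$, the variable $1/\tau$ is a $(1/t)$-Lipschitz function of $\ln\tau$, and $\operatorname{Var}(\ln\tau)=\sigma^2$. Hence,

$$0\le\sum_k\frac1{t_k}-\frac{K^2}n\le\min\left(\frac\lambda{t^2},\frac Kt\right)\le\sqrt{\frac{\lambda K}{t^3}}=o(s). \tag{11}$$

Let $\psi(x)=(1+x)\ln(1+x)-x$. Direct substitution gives

$$n(\hat H-H)=-\sum_k\sqrt{t_k}\,\theta_kx_k-\sum_kt_k\psi(x_k)=\frac{\lambda-R_n^2}2-\sum_kD_k, \tag{12}$$

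where $D_k=t_k(\psi(x_k)-x_k^2/2)$. For $x\ge-1$,

$$\left|\psi(x)-\frac{x^2}2\right|\le C|x|^3\quad\text{and}\quad\left|\psi(x)-\frac{x^2}2+\frac{x^3}6-\frac{x^4}{12}\right|\le C|x|^5.$$

The third and fourth central moments of $Y_k$ are $t_k(1-p_k)(1-2p_k)$ and $3t_k^2(1-p_k)^2+\mathcal O(t_k)$. Therefore,

$$\mathrm ED_k=\frac{1-p_k^2}{12t_k}+\mathcal O(t_k^{-3/2})\quad\text{and}\quad\mathrm ED_k^2\le\frac C{t_k}.$$

Each $D_k$ is a nonincreasing function of $Y_k$, because $\ln(1+x)\le x$. Multinomial counts are negatively associated [15], so distinct $D_k$ have nonpositive covariances. Thus, $\operatorname{Var}(\sum_kD_k)\le CK/t=o(s^2)$. Together with (11) and $\sum_kp_k^2/t_k=1/n$, this proves the first statement.

Since $\mathrm E(K-\hat m)\le\sum_ke^{-t_k}=o(s)$, we have $n(\hat H_{MM}-\hat H)=d/2+o_p(s)$.

For the jackknife, the identity in the proof of Lemma 5 of [5] can be written as

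$$n(\hat H_{JK}-\hat H)=\sum_kq(Y_k)-q(n),\qquad q(y)=y-y(y-1)\ln\frac y{y-1},$$

with $q(0)=0$ and $q(1)=1$. The function $q$ is bounded, and $q(y)=\frac12+\frac1{6y}+\mathcal O(y^{-2})$. The event $Y_k<t_k/2$ has probability $\mathcal O(t_k^{-2})$, and outside it $|1/Y_k-1/t_k|\le2|x_k|/t_k$. Hence,

$$\mathrm E\left|q(Y_k)-\frac12-\frac1{6t_k}\right|\le Ct_k^{-3/2}.$$

By (11), $n(\hat H_{JK}-\hat H)=d/2+K^2/(6n)+o_p(s)$. The second statement follows for all three estimators.

Finally, let $V_k=\sqrt{Y_k}(\ln\hat p_k+H)$, with $V_k=0$ if $Y_k=0$. Then $|V|^2=n\hat\sigma^2+n(\hat H-H)^2$. Moreover,

$$V_k-S_{n,k}=\sqrt{t_k}\left(\sqrt{1+x_k}\ln(1+x_k)-x_k\right)+\theta_k\left(\sqrt{1+x_k}-1\right),$$

which is at most $C\sqrt{t_k}x_k^2+|\theta_kx_k|$ in absolute value. Thus, $\mathrm E|V-S_n|^2\le C(K+\lambda)/t=o(s^2)$. By (12) and $0\le\psi(x)\le x^2$, we also have $\sqrt n\,\mathrm E|\hat H-H|\le(\sqrt\lambda+d)/\sqrt n=o(s)$. This gives the third statement. □

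Every subsequence has a further subsequence of one of the following two types:

- **Type A:** $d$ is constant and $\lambda\to\lambda_0<\infty$.
- **Type B:** $s\to\infty$ and $d/(2s^2)\to v\in[0,1/2]$.

**Lemma 3.** *Assume Condition 1. Along a sequence of Type A, $R_n$ converges in law to $R_{d,\lambda_0}$. Along a sequence of Type B, $R_n/s\to1$ in probability and $(s^2-R_n^2)/(2s)$ converges in law to $N(0,1-v)$. The same statements hold with $R_{d,\lambda}$ in place of $R_n$.*

**Proof.** For Type A, identify $\mathscr V$ isometrically with $\mathbb R^d$ so that $\theta$ lies on the positive first axis. Since $|U_i|^2\le1/t\to0$, the Lindeberg theorem applies.

For Type B, consider the martingale differences $\Delta_i=\langle U_i,S_{i-1}\rangle$. We have

$$|S_j|^2-\lambda-\frac{jd}n=\sum_{i\le j}\left(|U_i|^2-\frac dn\right)+2\sum_{i\le j}\Delta_i. \tag{13}$$

The first sum has variance at most $d/t=o(s^2)$. The conditional variance of $\Delta_i$ is $|S_{i-1}|^2/n$, so $\sum_{i\le j}\Delta_i$ has variance at most $s^2$. It follows from (13) that the sum of the conditional variances is

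$$\frac1n\sum_{i=1}^n|S_{i-1}|^2=\lambda+\frac{(n-1)d}{2n}+\mathcal O_p(s)=s^2(1-v+o_p(1)).$$

On the event $X_i=\ell_k$, we have $\Delta_i=S_{i-1,k}/\sqrt{t_k}$. Hence,

$$\sum_{i=1}^n\mathrm E\Delta_i^4\le C\sum_k\frac{\theta_k^4+1}{t_k}\le C\frac{\lambda^2+K}t=o(s^4).$$

These are the variance and Lyapunov conditions of the martingale central limit theorem (see Corollary 3.1 in [16]). Thus, $\sum_i\Delta_i/s$ converges in law to $N(0,1-v)$, and (13) gives both claims about $R_n$.

The claims about $R_{d,\lambda}$ follow from $R_{d,\lambda}^2-s^2=2\sqrt\lambda Z_1+\sum_{j\le d}(Z_j^2-1)$, where the $Z_j$ are *iid* standard normal. □

**Proof of Theorem 1.** It suffices to consider sequences of Type A or B along which $\delta\to\delta_0\in[0,\infty]$. We apply Lemmas 2 and 3. For Type A, $\delta_0=0$, and both $\sqrt n(\hat H_*-H)/\hat\sigma$ and $T_{d,\lambda}+e_*\delta$ converge in law to $T_{d,\lambda_0}$. For Type B, both converge to $N(e_*\delta_0,1-v)$, where the mean is read as zero if $e_*=0$. These limits have no atoms. If the mean is infinite, both probabilities tend to zero. □

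We now turn to Theorem 2. Fix $d\ge1$, and put $m=d-1$, $\nu=d/2-1$, and $\mu=\sqrt\lambda>0$. The density of $R$ is

$$g(r)=r^me^{-(r^2+\mu^2)/2}(\mu r)^{-\nu}I_\nu(\mu r),$$

where $I_\nu$ is the modified Bessel function. Let $\rho=I_{\nu+1}/I_\nu$. The recurrences 9.6.26 in [17] give

$$\rho'(x)=1-\frac{m\rho(x)}x-\rho(x)^2,\qquad\frac{\partial\ln g}{\partial r}=\frac mr-r+\mu\rho(\mu r),\qquad\frac{\partial\ln g}{\partial\mu}=r\rho(\mu r)-\mu. \tag{14}$$

The next bounds are known (see [18,19]). We prove them in the form that we need.

**Lemma 4.** *For $x>0$, we have $\rho'(x)>0$, $\rho(x)<x/d$, and*

$$\rho^2+\frac{m\rho}x+\frac{m\rho^2}{2x^2}<1<\rho^2+\frac{d\rho}x. \tag{15}$$

**Proof.** Let $h=x/\rho$. By (14), $xh'=x^2+dh-h^2=:A$. Near zero, $h=d+x^2/(d+2)+\mathcal O(x^4)$, so $A>0$ there. At a first positive zero of $A$, we would have $A'=2x>0$, which is impossible. Hence, $A>0$ everywhere. This is the right inequality in (15), and it gives $h>d$.

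The left inequality says that $B:=h^2-mh-m/2-x^2$ is positive. For $m=0$, this holds because $\rho=\tanh$. For $m\ge1$, note that $B=h-m/2-xh'$, which is positive near zero. At a first zero of $B$, we would have

$$B'=\frac2x\left[\left(h-\frac m2\right)^2-x^2\right]=\frac{m(m+2)}{2x}>0,$$

which is again impossible. Now $\rho'>0$ follows from (14). □

For a constant $M\ge0$ and for $u>0$, define

$$c=\sqrt{\lambda+M},\qquad\xi(u)=\frac c\mu\rho(\mu cu)-1,\qquad F(u)=g(cu)\xi(u).$$

**Lemma 5.** *The function $\xi$ is strictly increasing. It is negative when $Mu\le m$, and $\xi(1)>0$ when $M\ge d$. Furthermore,*

$$\frac{\mathrm d}{\mathrm d\mu}P(R\le c+x)=-\frac\mu cF\left(1+\frac xc\right)\quad\text{for }x>-c, \tag{16}$$

$$\xi'=\frac{Mu-m}u-\left(2\lambda+\frac mu\right)\xi-\lambda\xi^2, \tag{17}$$

$$(\ln F)'=\frac{Mu-m}{u\xi}-\lambda-c^2u\quad\text{wherever }\xi>0. \tag{18}$$

*As $\lambda\to\infty$, we have $P(R\le c+x)\to\Phi(x)$ and*

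$$P(|R-c|\le z)=1-\alpha+z\phi(z)\frac{2m-(M-m)^2}{4\lambda}+\mathcal O(\lambda^{-3/2}). \tag{19}$$

**Proof.** By (14), $\partial_\mu g=-\partial_r[g(r)\rho(\mu r)]$, so $\partial_\mu P(R\le r)=-g(r)\rho(\mu r)$. Since $\mathrm dc/\mathrm d\mu=\mu/c$, this gives (16). Equations (17) and (18) follow by substituting $\rho=\mu(1+\xi)/c$ in (14).

Lemma 4 gives $\xi'>0$. By (17), this is incompatible with $\xi\ge0$ when $Mu\le m$. If $\xi(1)\le0$, then the right inequality in (15) at $x=\mu c$ gives $c^2<\lambda+d$, that is, $M<d$.

As $\mu\to\infty$, $R-\mu$ converges in law to $N(0,1)$ and $c=\mu+M/(2\mu)+\mathcal O(\mu^{-3})$. This gives the stated limit. By 9.7.1 in [17],

$$g(r)=\phi(r-\mu)\left(\frac r\mu\right)^{m/2}\left[1-\frac{m(m-2)}{8\mu r}+\mathcal O\left((\mu r)^{-2}\right)\right].$$

Hence, uniformly for $|x|\le z$,

$$g(c+x)=\phi(x)\left[1-\frac{(M-m)x}{2\mu}+\frac{(2m-(M-m)^2)(1-x^2)}{8\mu^2}+\mathcal O(\mu^{-3})\right].$$

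Since $\int_{-z}^z(1-x^2)\phi(x)\,\mathrm dx=2z\phi(z)$, we obtain (19). □

The key step is to bound $\xi$ by a ratio of linear functions.

**Lemma 6.** *Let $a=1+z^2$, $M=m+a$, $\varepsilon=z/c$, and $\omega=M\varepsilon^2/3$. If $a^2\le2m$ and $\xi(1-\varepsilon)>0$, then*

$$\xi(u)<\xi_0(u):=\frac{Mu-m}{2\lambda u+M-\omega}\quad\text{for }|u-1|\le\varepsilon.$$

**Proof.** *Step 1: lower bounds on $\lambda$.* Note that $m\ge1$. Let $r=c-z$ and $\kappa=m/a$. By assumption, $\rho(\mu r)>\mu/c$. The left inequality in (15) then gives $mc/r+m/(2r^2)<M$, or equivalently,

$$r^2>\kappa zr+\kappa/2.$$

In particular, $c>(\kappa+1)z$, and so $M\varepsilon<a$. Solving the quadratic inequality and using $\sqrt{1+y}\ge1+y/2-y^2/8$ for $y\ge0$, we get

$$zr>\kappa z^2+\frac12-\frac1{4\kappa z^2}.$$

Now $\lambda=r^2+2zr-d>(\kappa+2)zr+\kappa/2-d$ and $d=1+\kappa+\kappa z^2$. Therefore,

$$\lambda>\kappa(\kappa+1)z^2-\frac{\kappa+2}{4\kappa z^2}. \tag{20}$$

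The bound $\rho(x)<x/d$ gives $cr>d$. Since $r(c+z)=\lambda+d$, this yields $c\lambda>dz$, that is,

$$\lambda^2(\lambda+M)>d^2z^2. \tag{21}$$

*Step 2: reduction to an algebraic inequality.* Put $\Lambda=\lambda/M$, $b=a-\omega$, and $w=Mu-m$. Then $z^2=3(1+\Lambda)\omega$, so $1<b<a$. Substitution shows that

$$\xi_0'-\frac{Mu-m}u+\left(2\lambda+\frac mu\right)\xi_0+\lambda\xi_0^2=\frac{M\,Q(w)}{(2\lambda u+m+b)^2}, \tag{22}$$

where

$$Q(w)=\Lambda\left[(w-b)^2+2m-b^2\right]-G(w),\qquad G(w)=(m+b)\left(\frac{bw}{w+m}-1\right).$$

It suffices to prove that $Q>0$ on $[0,2a]$. Indeed, since $M\varepsilon<a$, the interval $[m/M,1+\varepsilon]$ contains $[1-\varepsilon,1+\varepsilon]$, and $0\le w<2a$ on it. At $u=m/M$, Lemma 5 gives $\xi<0=\xi_0$. At a first point where $\xi=\xi_0$, we would have $\xi'\ge\xi_0'$, contradicting (17) and (22).

If $m\ge2az^2$, then $(b-1)w\le m$ on $[0,2a]$. In that case, $G\le0$, and $Q>0$ because $b^2<2m$. We may therefore assume that $m<2az^2$.

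*Step 3: we show that*

$$\Lambda\ge\frac{bm^2}{2(m+b)^2}. \tag{23}$$

First let $z\ge1$. Then $a\ge2$, $\kappa\ge a/2\ge1$, and $b<a\le m$. Also, $a^2\le(a+2)(a-1)\le2(\kappa+1)z^2$. As $y/(m+y)^2$ increases on $[0,m]$,

$$M\frac{bm^2}{2(m+b)^2}\le\frac{am^2}{2M}=\frac{a^2\kappa^2}{2(\kappa+1)}\le\kappa^2z^2.$$

By (20), $\lambda>\kappa^2z^2+1-3/4$, which proves (23).

Now let $z<1$. Then $M<m+2$, and the right side of (23) is at most $m/8$. So it is enough to show that $\lambda\ge m(m+2)/8$. The assumption $m<2z^2(1+z^2)$ leaves three cases.

- If $m=1$, then $z^2>1/3$. By (21), $\lambda^2(\lambda+3)>4/3$, so $\lambda>3/8$.
- If $m=2$, then $z^2>3/5$. By (21), $\lambda^2(\lambda+4)>27/5$, so $\lambda>1$.
- If $m=3$, then $z^2>4/5$, $3/2<\kappa<5/3$, and $\kappa z^2>4/3$. By (20), $\lambda>10/3-11/16>15/8$.

*Step 4: positivity of $Q$.* The function $G$ is concave, so it lies below its tangent at $b$:

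$$G(w)\le b^2-b-m+\frac{bm}{m+b}(w-b).$$

Completing the square and using (23), we find that

$$\Lambda(w-b)^2-\frac{bm}{m+b}(w-b)\ge-\frac{b^2m^2}{4\Lambda(m+b)^2}\ge-\frac b2.$$

It follows that

$$Q(w)\ge\left(\Lambda+\tfrac12\right)(2m-b^2)-\tfrac12b(b-1).$$

Finally, $2m-b^2\ge a^2-b^2>2b\omega$ and $b-1=(3\Lambda+2)\omega$. Hence, $Q(w)>b\omega\Lambda/2>0$. □

We will twice use the inequality

$$\operatorname{artanh}y\ge\frac y{1-y^2/3},\qquad0\le y<1, \tag{24}$$

which follows by comparing power series, since $2j+1\le3^j$.

**Proof of Theorem 2.** Take $a$, $M$, and $\varepsilon$ as in Lemma 6. Then $C_d(\lambda)=P(|R-c|\le z)$, and $K\ge K_\alpha$ is equivalent to $a^2\le2m$. The second part, and the limit in the first part, follow from (19).

Suppose that $a^2\le2m$. By (16) and the continuity of $C_d$ at zero, it suffices to show that $F(1+\varepsilon)>F(1-\varepsilon)$ for every $\mu>0$. Lemma 5 gives $F(1+\varepsilon)>0$, so we may assume that $\xi(1-\varepsilon)>0$. Then $0<\xi<\xi_0$ on $[1-\varepsilon,1+\varepsilon]$ by Lemma 6. From (18) and (24),

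$$\begin{aligned}\ln\frac{F(1+\varepsilon)}{F(1-\varepsilon)}&>\int_{1-\varepsilon}^{1+\varepsilon}\left(\lambda+\frac{M-\omega}u-c^2u\right)\mathrm du\\&=2M\left[\left(1-\frac{\varepsilon^2}3\right)\operatorname{artanh}\varepsilon-\varepsilon\right]\ge0.\end{aligned}$$

This proves the first part.

For the third part, 9.7.1 in [17] gives $\rho(x)=1-m/(2x)+\mathcal O(x^{-2})$. Hence, $\xi(1-\varepsilon)\sim a/(2\lambda)>0$ as $\lambda\to\infty$. By (16), $P(T_{d,\lambda}>z)=P(R<c-z)$ is eventually strictly decreasing, and its limit is $\alpha/2$. □

**Proof of Lemma 1.** The function $\Gamma$ is continuous and is nonincreasing in $\gamma$. As $v\to0$,

$$\Gamma(\gamma,v)=1-\alpha+z\phi(z)\left(1-\frac\gamma{72}\right)v+\mathcal O(v^2),$$

so $\gamma_\alpha\le72$. On $[0,1/2]$, we have $\Gamma(0,v)\ge1-\alpha+c_1v$ for some $c_1>0$. The probability in (9) is an even function of the mean with a bounded second derivative, so $\Gamma(\gamma,v)\ge\Gamma(0,v)-c_2\gamma v$ for some $c_2>0$. Hence, $\gamma_\alpha>0$.

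Now let $z\ge\sqrt3$ and write $v=y^2$. Then

$$\Gamma(72,y^2)=\Phi\left(\frac{z-y}{\sqrt{1-y^2}}\right)+\Phi\left(\frac{z+y}{\sqrt{1-y^2}}\right)-1.$$

Its derivative in $y$ has the sign of $1+zy-(1-zy)\exp(2zy/(1-y^2))$. This is positive if $zy\ge1$. If $zy<1$, it is nonnegative, because (24) gives $\operatorname{artanh}(zy)\ge zy/(1-y^2)$. Thus, $\Gamma(72,v)\ge\Gamma(72,0)=1-\alpha$. □

**Proof of Theorem 3.** Every sequence of distributions chosen from $\mathscr P_n$ satisfies Condition 1. Along a subsequence of Type A, Theorem 1 shows that the coverage tends to $C_d(\lambda_0)$. Along a subsequence of Type B with $K^3/n^2\to\gamma<\infty$,

$$\delta^2=\frac{K^3}{72n^2}\cdot\frac K{2s^2}\to\frac{\gamma v}{72},$$

so the coverage of $I_{MM}$ and $I_{JK}$ tends to $\Gamma(\gamma,v)$. Along any subsequence of Type B, the coverage of $I_{AV}$ tends to $\Gamma(0,v)\ge1-\alpha$. Sufficiency now follows from Theorem 2 and the definition of $\gamma_\alpha$, applied to a sequence that approaches the infimum in (5).

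For necessity, note that $\mathscr P_n$ contains the segment joining the uniform distribution to $\left(\frac{K+1}{2K},\frac1{2K},\dots,\frac1{2K}\right)$. At the latter point,

$$\sigma^2=\frac{K^2-1}{4K^2}\ln^2(K+1)\ge\frac3{16}.$$

By continuity, every $\lambda\in[0,3n/16]$ is attained in $\mathscr P_n$.

Suppose that $K_n$ takes a value $K<K_\alpha$ infinitely often. By Theorem 2, there is a $\lambda_0$ with $C_d(\lambda_0)<1-\alpha$. Choosing distributions with $\lambda=\lambda_0$ shows that none of the three intervals is honest.

Suppose next that $K_n^3/n^2\to\gamma\in(\gamma_\alpha,\infty)$ along a subsequence. Choose $v\in(0,1/2]$ with $\Gamma(\gamma,v)<1-\alpha$, and take $\lambda=d(1/(2v)-1)$. This is possible for large $n$, because $K_n=o(n)$. The coverage of $I_{MM}$ and $I_{JK}$ then tends to $\Gamma(\gamma,v)$. If instead $K_n^3/n^2\to\infty$ along a subsequence, then $\delta\to\infty$ at the uniform distribution, and their coverage tends to zero. □

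**Proof of Proposition 1.** The assumptions give $e_*\delta\to0$. Along a sequence of Type B, the coverage of $I_*$ itself tends to $\Gamma(0,v)\ge1-\alpha$. Along a sequence of Type A, Lemmas 2 and 3 show that the coverage of the extended interval tends to

$$P\left(-zR\le\frac{d+\lambda-R^2}2\le zR+\frac{1+z^2}2\right)=P\left(\sqrt{\lambda+m}-z\le R\le\sqrt{\lambda+d+z^2}+z\right),$$

evaluated at $\lambda=\lambda_0$.

Apply Lemma 5 with $M=d+z^2$. It shows that $P(R\le c+z)$ decreases in $\mu$, so this probability is at least its limit, $1-\alpha/2$. Now apply the lemma with $M=m$. The probability $P(R\le c-z)$ vanishes while $c\le z$ and increases afterwards, so it is at most its limit, $\alpha/2$. The limiting coverage is thus at least $1-\alpha$. □

**Proof of Proposition 2.** Suppose that $K_n\to\infty$ along a subsequence, and take $\mathbf p$ uniform. By Lemmas 2 and 3, $\sqrt n(\hat H-H)/\hat\sigma\le-(1/2+o_p(1))s$, so the coverage tends to zero. Hence, $K_n$ is bounded.

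Now let $K_n=K$ infinitely often, and fix $\lambda\ge0$. As in the proof of Theorem 3, this value is attained in $\mathscr P_n$ for large $n$. The coverage at the corresponding distributions tends to

$$P(|\lambda-R^2|\le2zR)=P\left(\left|R-\sqrt{\lambda+z^2}\right|\le z\right).$$

Honesty requires this to be at least $1-\alpha$ for every $\lambda$. The first inequality follows from (19) with $M=z^2$, and the second follows by taking $\lambda=0$. □
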